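# Throughput Maximization for Wireless Networks in the Plane with Network-Wide Energy Constraint: Approximation Schemes and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—When every active link consumes a fixed device power, maximizing multi-hop throughput under a network-wide energy budget is a mixed-integer nonlinear program. Jiang, Shi, Hou, Lou, and Sherali showed how to come within an additive gap proportional to $\epsilon$ times the total bandwidth, by solving a mixed-integer linear program with one binary variable per link. We improve this result for nodes in the plane with a common transmission range. In the first part, we attain the same gap in polynomial time for every fixed $\epsilon$ and bounded peak signal-to-noise ratio. If the link density is also bounded, the dependence on $\epsilon$ is $2^{O(1/\epsilon^2)}$. For bounded density, we further attain any fixed relative gap on $n$ links in time $2^{O(\kappa\sqrt n\log^2 n)}$ times a polynomial, for any number of sessions. Here $\kappa$ measures the spread of link capacities and bandwidths. In the second part, we show that neither exponent can be lowered by a polynomial factor under the Exponential Time Hypothesis, the second one for $\kappa=O(n^\theta)$ with rational $0\le\theta\le1/2$. We also show that some constant relative gap is NP-hard to attain, even on lattice networks.**

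***Index Terms*—Total network energy, network throughput, device power, approximation scheme, Exponential Time Hypothesis, multi-hop wireless networks.**

## I. Introduction

A wireless link draws power as soon as it is switched on. An operator with a limited energy budget must therefore choose the active links jointly with the transmission powers and routes. Jiang et al. [1] formulated this problem, called OPT, and replaced the logarithm in each link capacity by line segments with error at most $\epsilon$. Their main theorem [1, Theorem 1] states that the resulting mixed-integer linear program (MILP) loses at most
$$\frac{\epsilon}{\ln 2}\,w_{\max}\sum_{l\in\mathcal L}B_l \tag{1}$$
in throughput, where $w_{\max}$ is the largest session weight, $\mathcal L$ is the set of links, and $B_l$ is the bandwidth of link $l$.

This guarantee requires solving the MILP, for which enumeration takes $2^{|\mathcal L|}$ linear programs. Moreover, (1) grows with every link, whether or not it is used. We address two questions: (i) How fast can the gap (1) be attained? (ii) How fast can one attain a gap that is a small fraction of the optimum?

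One line of earlier work gives better approximations of the nonlinear constraints. It includes piece-wise linear approximation with relative error [2] and compact polyhedral or conic approximations of the logarithm and exponential [3]–[5]. Applied to OPT, these methods keep all the binary variables.

Another line treats fixed link costs directly. Budgeted single-commodity flow has an approximation scheme on series-parallel graphs [6]. Routing given demands with start-up costs and polynomial power functions has a polylogarithmic approximation [7]. Recent approximation schemes on unit disk graphs concern uncapacitated connectivity problems [8]. None of these covers OPT, and we know of no earlier polynomial-time algorithm for the gap (1) or subexponential-time algorithm for an arbitrarily small relative gap.

Our methods build on several known ideas. The shifted grid is due to Hochbaum and Maass [9] and Baker [10], and was used for unit disk graphs in [11]. Dynamic programming over small separators goes back to [12]. A small separator does not suffice here, because each of its links may carry fractions of many sessions. We overcome this by sampling paths, in the spirit of [13], [14], in a way that respects the nonlinear power constraints exactly. Our lower bounds follow the program of Marx [15], who showed that an exponent linear in $1/\epsilon$ is essentially optimal for several classical planar problems. Using source-destination pairs to encode a hard problem in a simple topology appears in [16].

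We make three contributions. Throughout, nodes lie in the plane and have a common transmission range.

- First, we attain the gap (1) in polynomial time for every fixed $\epsilon$ and bounded peak signal-to-noise ratio (SNR), at any density and for any number of sessions. For bounded density, the time is $2^{O(1/\epsilon^2)}$ times a polynomial, and the sum in (1) can be restricted to the links used by an optimal solution.
- Second, for bounded density, we attain any fixed relative gap in time $2^{O(\kappa\sqrt{|\mathcal L|}\log^2|\mathcal L|)}$ times a polynomial. The parameter $\kappa$ is at most logarithmic in the peak SNR when bandwidths are equal and every link has full-power SNR at least 1. The time becomes polynomial if optimal routes have a bounded mean hop count.
- Third, we prove that both exponents are optimal up to subpolynomial factors under the Exponential Time Hypothesis (ETH), the second one for $\kappa=O(|\mathcal L|^\theta)$ with rational $0\le\theta\le1/2$. We also prove that OPT has no polynomial-time approximation scheme unless P = NP.

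Section II gives the model. Section III develops the algorithms, and Section IV proves the lower bounds. Section V concludes.

## II. Network Model

The nodes are given points in the plane. We normalize the transmission range to 1, so that a directed link $(i,i')$ exists exactly when $i$ and $i'$ are at distance at most 1. As in [1], links use orthogonal channels. Each session $f\in\mathcal F$ has a source $s(f)$, a different destination $d(f)$, and a weight $w(f)$.

### A. Power, Routing, and Link Capacity

Link $l$ has bandwidth $B_l$, gain $h_l$, an activity variable $y_l\in\{0,1\}$, and a transmission power $p_l\ge0$. With noise density $\eta$, its capacity is
$$c_l(p_l)=B_l\log_2\Big(1+\frac{p_lh_l}{\eta B_l}\Big).$$
The rates $r_l(f)\ge0$ form a flow of value $r(f)$ from $s(f)$ to $d(f)$, with no flow of $f$ entering $s(f)$ or leaving $d(f)$. Let $\mathcal L_i^{\rm Out}$ be the set of links leaving node $i$. The problem of [1] is

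$$\begin{aligned}
\textbf{OPT:}\quad\max\quad&U=\sum_{f}w(f)r(f)\\
\text{s.t.}\quad&p_l\le y_lP_{\max},\qquad \sum_f r_l(f)\le c_l(p_l)\quad\text{for all } l,\\
&\sum_{l\in\mathcal L_i^{\rm Out}}p_l\le P_{\max}\quad\text{for all } i,\\
&\sum_l(p_l+y_lP_d)\le P_{\rm net}.
\end{aligned}$$

The coordinates are rational, and the other data are positive rationals. We write $I$ for the input length and $U^*$ for the optimal value.

The power needed to carry rate $x$ on link $l$ is
$$\varphi_l(x)=\frac{\eta B_l}{h_l}\big(2^{x/B_l}-1\big)=x\cdot\frac{\eta\ln2}{h_l}\int_0^1 2^{vx/B_l}\,dv. \tag{2}$$
Thus $\varphi_l(x)/x$ is increasing, and $\varphi_l(\lambda x)\le\lambda\varphi_l(x)$ for $0\le\lambda\le1$.

Every solution can be put in *path form* without loss of throughput. We decompose each session's flow into simple paths, at most as many as there are links, and discard cycles. A path $\pi$ has a rate $x_\pi>0$ and the weight $w_\pi$ of its session. Link $l$ has load $x_l=\sum_{\pi\ni l}x_\pi$ and power $\varphi_l(x_l)$, and it is active exactly when $x_l>0$.

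### B. Network Parameters

A node at $(x,y)$ lies in the *cell* with coordinates $(X,Y)=(\lfloor x\rfloor,\lfloor y\rfloor)$. The *span* of a path is the larger of $\max X-\min X$ and $\max Y-\min Y$ over its nodes. A hop changes each cell coordinate by at most 1, so the span is at most the hop count.

We fix any optimal solution $(x_\pi^*)$ in path form and denote its set of active links by $\mathcal L^*$. We assume $U^*>0$, since otherwise all guarantees are trivial. Table I defines our parameters.

**TABLE I. Notation.**

| Symbol | Definition |
|---|---|
| $D$ | Link density: the largest number of links whose transmitters lie in one cell |
| $J$ | $\min\{\lvert\mathcal L\rvert,\lfloor P_{\rm net}/P_d\rfloor\}$, a bound on the number of active links |
| $\sigma$ | Peak SNR, $\max\{1,\ P_{\max}\max_l h_l/(\eta\min_l B_l)\}$ |
| $\Gamma$ | $\lceil\log_2(1+\sigma)\rceil$ |
| $\bar c_l$ | $c_l(P_{\max})$, which is at most $\Gamma B_l$ |
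| $c_0$ | $\min_l\min\{B_l,\bar c_l\}$ |
| $\kappa$ | $\max_l\bar c_l/c_0$, which is at least 1 |
| $H$ | Mean span, $\sum_\pi w_\pi x_\pi^*\,{\rm span}(\pi)/U^*$ |

Bounded density is natural in this model. If links with transmitters in the same cell need different channels, then $D$ is at most the number of channels. If all bandwidths are equal and every link has full-power SNR at least 1, then $\kappa\le\Gamma$.

## III. Near-Optimal Throughput under a Total Network Energy Constraint

We cut the network into blocks, solve each block for a range of budgets, and then divide the energy among the blocks. For a subnetwork $Q$ with $m$ links, an integer $j\ge0$, and a rational $T\ge0$, the subproblem is:

**SUB$(Q,j,T)$:** Maximize throughput using only links of $Q$, subject to the link capacity and node power constraints, with at most $j$ active links and total transmission power at most $T$.

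Among sessions with the same source and destination, only one of largest weight is needed. Hence we may assume that SUB has at most $4m^2$ sessions, and that it has an optimal solution with at most $4m^3$ paths.

Throughout this section, $\beta\le1/9$ is the reciprocal of a positive integer. "Polynomial" means polynomial in $I$, $1/\beta$, and the encoding length of $T$. Up to and including Theorem 1, we use only that links have length at most 1. The results therefore remain valid after links are deleted.

### A. Piece-wise Linear Approximation with Relative Error

The following standard approximation (cf. [2]) lets us compute with rational numbers. Its proof is in the appendix.

**Lemma 1:** One can compute in polynomial time a concave piece-wise linear function $g_l$ with rational coefficients such that $(1-2\beta)c_l\le g_l\le c_l$ on $[0,P_{\max}]$.

Let $\hat\varphi_l(x)$ be the least $p\in[0,P_{\max}]$ with $g_l(p)\ge x$, or $\infty$ if there is none. This function is nondecreasing, and for $0\le x\le\bar c_l$,
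$$\hat\varphi_l\big((1-2\beta)x\big)\le\varphi_l(x)\le\hat\varphi_l(x). \tag{3}$$

**Lemma 2:** A feasible solution to SUB with at least $1-2\beta$ times the optimal value can be found in time $2^m$ times a polynomial.

**Proof** For each set of at most $j$ active links, solve the linear program in which $g_l$ replaces $c_l$, and keep the best solution. It is feasible because $g_l\le c_l$. An optimal solution to SUB, with its rates multiplied by $1-2\beta$, is feasible for one of these programs. □

### B. Sparse Routing

To improve on enumeration, we show that a near-optimal solution needs only a few paths on each link. We use a standard tail bound, also proved in the appendix.

**Lemma 3:** Let $Z=\sum_\pi z_\pi N_\pi$, where the $N_\pi$ are independent Poisson variables and $0\le z_\pi\le z$ with $z>0$. For $\tau>0$, each of the events
$$Z>(1+\beta)\mathbb EZ+z\tau/\beta,\qquad Z<(1-\beta)\mathbb EZ-z\tau/\beta$$
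has probability at most $e^{-\tau}$.

**Lemma 4:** Let $(x_\pi)$ be a feasible solution to SUB in path form, with value $U>0$. There is a feasible solution of value at least $(1-5\beta)U$ that uses a subset of the same paths, and in which every link lies on at most $4\kappa\beta^{-2}\ln(6m)$ paths.

**Proof** Consider only links with $x_l>0$. Put
$$\tau=\ln(6m),\qquad\psi_l=\varphi_l(x_l)/x_l,\qquad\Psi_\pi=\sum_{l\in\pi}\psi_l.$$
Since $x_l\le\bar c_l$ and $\varphi_l(x)/x$ is increasing, we have $\psi_l\le P_{\max}/\bar c_l\le P_{\max}/c_0$. Also, $\sum_\pi\Psi_\pi x_\pi=\sum_l\varphi_l(x_l)\le T$.

Give path $\pi$ the unit of rate
$$\rho_\pi=\frac{\beta^2}{\tau}\min\Big\{c_0,\ \frac{T}{\Psi_\pi},\ \frac{U}{w_\pi}\Big\}.$$
Let the $N_\pi$ be independent Poisson variables with means $x_\pi/\rho_\pi$. Set $\tilde x_\pi=\rho_\pi N_\pi$ and $\tilde x_l=\sum_{\pi\ni l}\tilde x_\pi$, so that $\mathbb E\tilde x_\pi=x_\pi$. For every link,
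$$\mathbb E\sum_{\pi\ni l}N_\pi\le\frac{\tau}{\beta^2}\sum_{\pi\ni l}x_\pi\Big(\frac1{c_0}+\frac{\Psi_\pi}{T}+\frac{w_\pi}{U}\Big)\le\frac{(\kappa+2)\tau}{\beta^2}\le\frac{3\kappa\tau}{\beta^2}.$$

By Lemma 3, each of the following inequalities fails with probability at most $e^{-\tau}$:
$$\tilde x_l\le(1+\beta)x_l+\beta B_l, \tag{4}$$
$$\sum_{l\in\mathcal L_i^{\rm Out}}\psi_l\tilde x_l\le(1+2\beta)P_{\max}, \tag{5}$$
$$\sum_l\psi_l\tilde x_l\le(1+2\beta)T, \tag{6}$$
$$\sum_\pi w_\pi\tilde x_\pi\ge(1-2\beta)U, \tag{7}$$
$$\sum_{\pi\ni l}N_\pi\le4\kappa\tau/\beta^2. \tag{8}$$
For (4)–(7), take $z$ equal to $\beta^2/\tau$ times $B_l$, $P_{\max}$, $T$, and $U$, respectively. In (5) we use that a simple path leaves node $i$ at most once. For (8), take $z=1$ and note that $3(1+\beta)\kappa+\beta\le4\kappa$.

There are at most $3m+2<6m$ inequalities in total, so some outcome satisfies them all. Fix it and define
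$$x'_\pi=\frac{\tilde x_\pi}{(1+\beta)(1+2\beta)}.$$
By (4), $x'_l\le x_l+\beta B_l$. Then (2) and $2^\beta\le1+\beta$ give
$$\varphi_l(x'_l)\le2^\beta\psi_lx'_l\le\frac{\psi_l\tilde x_l}{1+2\beta}.$$
By (5) and (6), the node and total power constraints hold. No new link becomes active. By (7), the value is at least $(1-2\beta)U/[(1+\beta)(1+2\beta)]\ge(1-5\beta)U$. Finally, (8) bounds the number of paths on each link. □

The sampling only proves that a sparse solution exists. Our algorithms are deterministic.

### C. Sweeping the Network

Given an ordering $v_1,v_2,\ldots$ of the nodes of $Q$, *cut $i$* is the set of links with exactly one end in $\{v_1,\ldots,v_i\}$.

**Lemma 5:** Put $\Lambda_\beta=\min\{|\mathcal F|,\kappa\beta^{-2}\ln(2m)\}$. Given an ordering and an integer $\omega\ge1$, one can compute a feasible solution to SUB in time $(m/\beta)^{O(\omega\Lambda_\beta)}$ times a polynomial. If some optimal solution has at most $\omega$ active links in every cut, the computed value is at least $1-8\beta$ times the optimum.

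**Proof** Suppose that such an optimal solution exists and has value $U>0$. We first construct a discrete solution of nearly the same value.

Write the solution with at most $4m^3$ paths, apply Lemma 4, and multiply all rates by $1-2\beta$. The value is now $U_1\ge(1-7\beta)U$. By (3), the power constraints hold with $\hat\varphi_l$ in place of $\varphi_l$. Let $q$ be the integer power of 2 with
$$\frac{\beta U_1}{8m^3}<q\le\frac{\beta U_1}{4m^3}.$$
Decrease each rate until $w_\pi x_\pi$ is a multiple of $q$. This loses at most $\beta U_1$. The resulting *target solution* has these properties:

- Its value is at least $(1-8\beta)U$.
- Its value and all the numbers $w(f)r_l(f)$ are multiples of $q$, and are at most $Gq$, where $G=8m^3/\beta$.
- Each link carries at most $\Lambda'$ sessions, where $\Lambda'=O(\Lambda_\beta)$ is an integer computable from the input.
- Each cut has at most $\omega$ active links.

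The algorithm tries all possible $q$. There are polynomially many, because
$$\min_f w(f)\cdot\min_l c_l\big(\min\{P_{\max},T/m\}\big)\le U\le w_{\max}\sum_l\bar c_l.$$
The lower bound follows by using just one path of the optimal solution.

Fix $q$. A *label* for link $l$ is a vector of integers $z_l(f)\in\{0,\ldots,G\}$ with at most $\Lambda'$ nonzero entries, where $z_l(f)=0$ if $l$ enters $s(f)$ or leaves $d(f)$. It represents the rates $r_l(f)=qz_l(f)/w(f)$ and the power $\hat\varphi_l(\sum_fr_l(f))$. A link has at most $(1+4m^2G)^{\Lambda'}$ labels.

We process the nodes in order. A state after node $v_i$ consists of:

1) the labels on cut $i$, of which at most $\omega$ are nonzero;
2) the number, at most $j$, of active links with transmitter in $\{v_1,\ldots,v_i\}$;
3) the throughput, in $\{0,q,\ldots,Gq\}$, of the sessions with source in $\{v_1,\ldots,v_i\}$.

For each state we store the least total power of the links with transmitter in $\{v_1,\ldots,v_i\}$.

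A transition from step $i-1$ to step $i$ must preserve the labels on links common to both cuts. Every link incident to $v_i$ belongs to one of the two cuts. We can therefore check flow balance and the power constraint at $v_i$, and update the two counters and the power.

At the end, we return a solution of largest throughput among the states with power at most $T$. It is feasible because $g_l\le c_l$. For the correct $q$, the target solution gives a valid sequence of states, so the returned value is at least $(1-8\beta)U$. There are $(m/\beta)^{O(\omega\Lambda')}$ states per step, and at most the square of this number of transitions. □

Suitable orderings come from the geometry. For an integer $k\ge1$ and an *offset* $a\in\{0,\ldots,k-1\}$, a node in cell $(X,Y)$ belongs to
$$\text{strip }\Big\lfloor\frac{X-a}{k}\Big\rfloor\quad\text{and}\quad\text{block }\Big(\Big\lfloor\frac{X-a}{k}\Big\rfloor,\Big\lfloor\frac{Y-a}{k}\Big\rfloor\Big).$$
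We regard a block as the subnetwork of links with both ends in it. It has at most $Dk^2$ links.

**Lemma 6:** Order the nodes by strip, then by $Y$, then by $X$, breaking ties arbitrarily. Every cut contains at most $(2k+3)D$ links whose ends lie in a common strip.

**Proof** A cut divides at most one strip. Number the cells of that strip consecutively, row by row. The ends of a link in the strip have cell numbers differing by at most $k+1$. Suppose that the last node before the cut has cell number $c$. A link crossing the cut has one end numbered at most $c$ and one numbered at least $c$. Its transmitter therefore lies in one of the $2k+3$ cells numbered $c-k-1,\ldots,c+k+1$. □

### D. A Near-Optimal Solution

**Algorithm 1:** Input: $k$ and $\beta$. For every offset $a$ and every $j\in\{1,\ldots,J\}$ with $T=P_{\rm net}-jP_d>0$, perform the following steps.

1) Let $n_a$ be the number of blocks that contain a link. Skip this offset if $n_a=0$. Otherwise put $T_0=\beta T/n_a$.
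2) For each such block $Q$, each $j_Q\in\{0,\ldots,j\}$, and each multiple $T_Q$ of $T_0$ in $[0,T]$, solve SUB$(Q,j_Q,T_Q)$ approximately. Use either Lemma 2, or Lemma 5 with the ordering of Lemma 6 and $\omega=5Dk$.
3) Choose one computed solution per block so as to maximize total throughput, subject to $\sum_Qj_Q\le j$ and $\sum_QT_Q\le T$. This is a knapsack dynamic program over the two partial sums.

Return the best solution found, or the zero solution if there is none.

**Theorem 1:** Let $0<\delta\le1$ and $\Lambda(m)=\min\{|\mathcal F|,\ \kappa\delta^{-2}\ln(2m)\}$. There are deterministic algorithms that compute feasible solutions to OPT with the following guarantees.

(a) For any integer $k\ge1$, the throughput is at least $(1-\delta)(1-2H/k)U^*$, and the time is
$${\rm poly}(I,k,1/\delta)\cdot\min\Big\{2^{Dk^2},\ (2Dk/\delta)^{O(Dk\,\Lambda(Dk^2))}\Big\}.$$

(b) The throughput is at least $(1-\delta)U^*$, and the time is
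$${\rm poly}(I,1/\delta)\cdot(2|\mathcal L|/\delta)^{O(\sqrt{DJ}\,\Lambda(|\mathcal L|))}.$$

**Proof** Take $\beta=1/\lceil9/\delta\rceil$.

(a) Run Algorithm 1. All active links leaving a node lie in that node's block, so the node constraints hold. The total energy is at most $jP_d+T=P_{\rm net}$. Thus the output is feasible.

A path $\pi$ meets more than one block for at most $2\,{\rm span}(\pi)$ of the $k$ offsets. By averaging, there is an offset for which the optimal paths that stay within one block have total value at least $(1-2H/k)U^*$.

Consider this offset and $j=|\mathcal L^*|$. Keep only these paths, and multiply their rates by $1-\beta$. Their total transmission power is at most $(1-\beta)T$. Let $j_Q$ be the number of links they use in block $Q$, and let $T_Q$ be their transmission power there, rounded up to a multiple of $T_0$. Then
$$\sum_Qj_Q\le j,\qquad\sum_QT_Q\le(1-\beta)T+n_aT_0=T.$$
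This choice is available in Step 3. By Lemmas 2, 5, and 6, Step 2 obtains at least $1-8\beta$ times the optimum of each subproblem. Since $(1-8\beta)(1-\beta)\ge1-\delta$, the throughput bound follows.

The number of subproblems and the size of the knapsack table are polynomial in $I$, $k$, and $1/\delta$. Each subproblem has $m\le Dk^2$. Running the two methods of Step 2 in parallel until one finishes gives the time bound.

(b) Put $k=\lceil\sqrt{J/D}\,\rceil$. A link joins different strips for at most one offset. Hence, for some offset, at most $J/k$ links of $\mathcal L^*$ join different strips. If $D\le J$, Lemma 6 shows that every cut of the corresponding ordering has at most
$$J/k+(2k+3)D\le3\sqrt{DJ}+5D\le8\sqrt{DJ}$$
links of $\mathcal L^*$. If $D>J$, the bound $8\sqrt{DJ}$ holds because $|\mathcal L^*|\le J$.

Apply Lemma 5 to the whole network with $\omega=\lceil8\sqrt{DJ}\,\rceil$, for every offset and every $j\le J$, with $T=P_{\rm net}-jP_d$. Every solution obtained is feasible for OPT. For $j=|\mathcal L^*|$, our fixed optimal solution is feasible, and hence optimal, for this subproblem. The best output therefore has value at least $(1-8\beta)U^*$. □

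We can now compare directly with [1, Theorem 1].

**Corollary 1:** Let $0<\epsilon\le1$.

(a) A solution with gap at most $\epsilon\,w_{\max}\sum_{l\in\mathcal L^*}B_l$ can be found in time $2^{O(D\Gamma^2/\epsilon^2)}{\rm poly}(I,1/\epsilon)$.

(b) At any density, a solution with gap at most $\epsilon\,w_{\max}\sum_{l\in\mathcal L}B_l$ can be found in time $2^{O(\sigma^2\Gamma^2/\epsilon^4)}{\rm poly}(I,1/\epsilon)$.

Both gaps are smaller than (1).

**Proof** (a) The hop count of a path is at least 1 and at least its span. Therefore
$$\max\{U^*,HU^*\}\le w_{\max}\sum_lx_l^*\le\Gamma w_{\max}\sum_{l\in\mathcal L^*}B_l.$$
The gap in Theorem 1(a) is at most $\delta U^*+2HU^*/k$. Take $\delta=\epsilon/(2\Gamma)$ and $k=\lceil4\Gamma/\epsilon\rceil$.

(b) Call a node *crowded* if it has at least $4\sigma/\epsilon$ outgoing links. Since $\ln(1+s)\le s$, the total rate leaving a crowded node $i$ is at most
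$$\frac{P_{\max}\max_lh_l}{\eta\ln2}\le\frac{\sigma\min_lB_l}{\ln2}\le\frac\epsilon2\sum_{l\in\mathcal L_i^{\rm Out}}B_l.$$
Delete all links leaving crowded nodes. Discarding the paths through these links shows that the optimum falls by at most $(\epsilon/2)w_{\max}\sum_lB_l$.

Divide each cell into four squares of side $1/2$. Nodes in the same square are neighbors in the original network. A square containing an uncrowded node thus has fewer than $1+4\sigma/\epsilon$ nodes. The remaining network has density $O(\sigma^2/\epsilon^2)$, and we apply (a) to it with $\epsilon/2$. □

**Remark 1:** For bounded $D$, Theorem 1 gives the following relative guarantees.

1) If $H\le H_0$ for a known $H_0\ge1$, the choice $k=\lceil2H_0/\delta\rceil$ gives relative gap $2\delta$ in time $2^{O(H_0^2/\delta^2)}{\rm poly}(I)$.
2) For fixed $\delta$ and any number of sessions, part (b) takes time $2^{O(\kappa\sqrt J\log^2|\mathcal L|)}{\rm poly}(I)$.
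3) For a bounded number of sessions and any $\kappa$, part (b) takes time $2^{O(\sqrt J\log(|\mathcal L|/\delta))}{\rm poly}(I)$. This is subexponential even when $\delta$ is an inverse polynomial in $|\mathcal L|$. □

## IV. Limits on the Running Time

By the sparsification lemma [17], ETH implies that 3-SAT formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. We use the following known consequence of Dinur's PCP theorem with quasi-linear size [18].

**Fact 1:** There are constants $\alpha\in(0,1]$ and $\Delta$, and a polynomial-time map from 3-SAT formulas with $N$ clauses to pairs $(\mathcal K,t)$, with the following properties. The graph $\mathcal K$ has $M\le N(\log N)^{O(1)}$ edges, maximum degree at most $\Delta$, and no isolated vertices. The integer $t$ satisfies $M/\Delta\le t\le2M$. If the formula is satisfiable, $\mathcal K$ has a vertex cover of size at most $t$. Otherwise, every vertex cover has more than $(1+2\alpha)t$ vertices.

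To obtain this form, apply to the gap formulas of [18] the linear-size reduction to bounded occurrences [19]. Then use the usual graph with a triangle for each clause and edges between opposite literals, with $t$ equal to twice the number of clauses. Under ETH, the two cases cannot be distinguished in time $2^{O(M^{1-\xi})}$ for any $\xi>0$.

### A. Lattice Networks

Call an instance a *lattice instance* if its nodes are distinct integer points, $B_l=w(f)=\eta=P_{\max}=1$, and $h_l\le1$ for all $l$. Such an instance has $D\le4$ and $\sigma=\Gamma=1$.

Given $(\mathcal K,t)$ and an integer $A$ with $\sqrt M\le A\le M$, define
$$b=\Big\lceil\frac{2M}A\Big\rceil,\quad C=\Big\lceil\frac{96\Delta}\alpha\Big\rceil,\quad W=\Big\lceil\frac{(C+7)A^2}M\Big\rceil,\quad\ell=W(C+1).$$
Note that $2M\le Ab\le3M$ and $W\ge8$. Each vertex of $\mathcal K$ will become a long path that is costly to activate, and each edge will become a destination behind a weak link. The network has four parts.

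1) *Rows.* For $0\le i<A$, row $i$ consists of the integer points at height $Y_i=i(C+3)$ with $-2Wb\le x\le4(A-1)$.
2) *Columns.* For $0\le j<A$, column $j$ consists of the integer points with $x=4j$ and $-2b\le y\le Y_{A-1}$.
3) *Corridors.* Assign the at most $2M$ vertices of $\mathcal K$ to distinct pairs $(i,u)$ with $0\le i<A$ and $1\le u\le b$. For the vertex $v$ assigned to $(i,u)$, put $x_0=-2Wu$. Place $W$ vertical runs of nodes at $x=x_0,x_0+2,\ldots,x_0+2W-2$, each covering the heights $Y_i+2,\ldots,Y_i+C+1$. Join consecutive runs by single nodes, alternately at the top and the bottom, starting at the top. Join the first run to row $i$ by the node $(x_0,Y_i+1)$. Call the free end of the last run $s_v$.
4) *Destinations.* Assign the edges of $\mathcal K$ to distinct pairs $(j,u)$ with $0\le j<A$ and $1\le u\le b$. For the edge $e$ assigned to $(j,u)$, place a *gate* at $(4j+1,-2u)$ and a node $d_e$ at $(4j+2,-2u)$.

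Links join all nodes at distance 1. By the spacing, each corridor is a path of $\ell$ nodes attached to the rest of the network only at one row node. The only neighbor of $d_e$ is its gate.

The links between a gate and its destination have gain $\rho=1/(8\Delta b)$, and all other links have gain 1. Put $\mu=\log_2(1+\rho)$, so that $\rho\le\mu\le2\rho$. There is a session from $s_v$ to $d_e$ whenever $v$ is an end of $e$. With $R$ denoting the number of links that have no end in a corridor, set
$$P_d=\lceil3/\alpha\rceil,\qquad P_{\rm net}=(R+t\ell)(P_d+1).$$

**Lemma 7:** This lattice instance has $|\mathcal L|=\Theta(A^2)$ and $\kappa=O(M/A)$, and all its paths have span $O(A)$. In the satisfiable case, $U^*=M\mu$. In the other case, $U^*\le(1-\alpha/\Delta)M\mu$.

**Proof** The number of nodes outside the corridors is at most
$$A(2Wb+4A)+A\big(A(C+3)+2b\big)+2M\le6WM+(C+7)A^2+8M\le8WM.$$
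Since $t\ge M/\Delta$, the choice of $C$ gives
$$R\le32WM\le\alpha t\ell/3. \tag{9}$$
We have $|\mathcal L|\le R+4M\ell=O(WM)=O(A^2)$, and the rows alone have $\Omega(A^2)$ links. Since $Wb=O(A)$, the network lies in a square of side $O(A)$. Also, $\kappa=1/\mu\le8\Delta b=O(M/A)$.

Each $d_e$ receives rate at most $\mu$, so $U^*\le M\mu$. Suppose that $\mathcal K$ has a vertex cover of size at most $t$. For each edge $e$, choose an end $v$ in the cover. Send rate $\mu$ from $s_v$ through its corridor, along its row to the column of $d_e$, and down that column to the gate and $d_e$.

A row serves at most $b$ vertices and a column at most $b$ edges. Every load is therefore at most $\Delta b\mu\le1/4\le\log_2(5/4)$. Give power $1/4$ to each used link of gain 1, and power 1 to each link from a gate to its destination. Every node has at most four outgoing links, and a gate uses only one, so the node constraints hold. At most $R+t\ell$ links are active, and each costs at most $P_d+1$. Hence $U^*=M\mu$.

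Now suppose that every vertex cover has more than $(1+2\alpha)t$ vertices. By (9), the number of active links in any feasible solution is at most
$$P_{\rm net}/P_d\le(1+\alpha/3)^2t\ell\le(1+\alpha)t\ell.$$
Let $S$ be the set of vertices $v$ for which some session from $s_v$ has positive rate. Each such vertex needs $\ell$ active links of its own, so $|S|\le(1+\alpha)t$. More than $\alpha t$ edges have no end in $S$, for otherwise adding one end of each would give a cover of size at most $(1+2\alpha)t$. The destinations of these edges receive nothing. Thus $U^*\le(M-\alpha t)\mu\le(1-\alpha/\Delta)M\mu$. □

### B. Lower Bounds

**Theorem 2:** There is a constant $\delta_0>0$ for which the following hold on lattice instances.

(a) It is NP-hard to find a solution with throughput at least $(1-\delta_0)U^*$, even when $\kappa=O(1)$.

(b) Assume ETH, and fix a rational $\theta\in[0,1/2]$ and $\xi\in(0,1/2)$. No deterministic algorithm finds such a solution in time $2^{O(|\mathcal L|^{1/2+\theta-\xi})}{\rm poly}(I)$, even when $\kappa=O(|\mathcal L|^\theta)$ and all spans are $O(\sqrt{|\mathcal L|})$.

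(c) Assume ETH, and fix $\xi\in(0,1)$. No deterministic algorithm, given $\epsilon$, attains the gap (1) in time $2^{O(\epsilon^{-(2-\xi)})}{\rm poly}(I,1/\epsilon)$.

**Proof** Put $\delta_0=\alpha/(2\Delta)$. By Lemma 7, a solution with throughput at least $(1-\delta_0)U^*$ distinguishes the two cases of Fact 1. The instance is constructed in polynomial time. Taking $A=M$ proves (a).

For (b), take $A=\lceil M^{1/(1+2\theta)}\rceil$. Then $\kappa=O(A^{2\theta})=O(|\mathcal L|^\theta)$, all spans are $O(\sqrt{|\mathcal L|})$, and
$$|\mathcal L|^{1/2+\theta-\xi}=O(A^{1+2\theta-2\xi})=O(M^{1-\xi}).$$
An algorithm with the stated time would contradict ETH.

For (c), take $A=\lceil\sqrt M\,\rceil$. Then $\sum_lB_l=O(M)$ and $\mu=\Omega(1/\sqrt M)$, so the two optimal values in Lemma 7 differ by $\Omega(\sqrt M)$. Choose $\epsilon=c/A$ for a sufficiently small rational constant $c>0$. The gap (1) is then less than half this difference. An algorithm with the stated time would distinguish the cases in time $2^{O(M^{1-\xi/2})}$, again contradicting ETH. □

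Part (c) matches the exponent $1/\epsilon^2$ in Corollary 1(a). Part (b) matches the exponent $\kappa\sqrt{|\mathcal L|}\log^2|\mathcal L|$ given by Theorem 1(b) for fixed $\delta$. Both matches are up to subpolynomial factors. At $\theta=1/2$, part (b) shows that enumerating the active links is essentially optimal when capacities vary widely and sessions are numerous.

## V. Conclusions

For networks in the plane with bounded peak SNR, the guarantee of [1] can be attained in polynomial time for every fixed $\epsilon$, with no violation of the energy budget. For bounded density, any fixed relative gap can be attained in subexponential time when $\kappa$ or the number of sessions is bounded, and in polynomial time when optimal routes have bounded mean span. Under ETH, the exponents $1/\epsilon^2$ and $\kappa\sqrt{|\mathcal L|}$ are essentially optimal in the ranges of Theorem 2.

These are worst-case results, and we make no claim that the algorithms outperform an MILP solver on networks of practical size. Our lower bounds use many sessions. Whether a fixed number of sessions permits an arbitrarily small relative gap in polynomial time is left open.

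## Appendix

**Proof of Lemma 1** Put $p^{(0)}=0$, $p^{(1)}=\min\{P_{\max},\beta\eta B_l/h_l\}$, and $p^{(i+1)}=\min\{P_{\max},(1+\beta)p^{(i)}\}$ for $i\ge1$, stopping at $P_{\max}$. There are $O(\beta^{-1}\log(\sigma/\beta))$ points. Let $\tilde g$ interpolate $c_l$ linearly between them.

On the first interval, the SNR $s$ lies in $[0,s_1]$ with $s_1\le\beta$, and
$$s\,\frac{\ln(1+s_1)}{s_1}\ge(1-\beta)s\ge(1-\beta)\ln(1+s).$$
On a later interval $[p^{(i)},p^{(i+1)}]$, concavity and $c_l(0)=0$ give $\tilde g(p)\ge c_l(p^{(i)})\ge c_l(p)/(1+\beta)$. Hence $\tilde g\ge(1-\beta)c_l$ throughout.

Replace each value $c_l(p^{(i)})$ by a rational number between $(1-\beta)c_l(p^{(i)})$ and $c_l(p^{(i)})$. Let $g_l$ be the upper concave envelope of the resulting points. Then $g_l\le c_l$ by concavity, and $g_l\ge(1-\beta)\tilde g\ge(1-2\beta)c_l$. □

**Proof of Lemma 3** For real $\lambda$ and $u\in[0,1]$, convexity gives $e^{\lambda u}-1\le u(e^\lambda-1)$. The Poisson moment generating function therefore yields, for $\lambda=\pm\beta$,
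$$\mathbb Ee^{\lambda Z/z}\le\exp\big((e^\lambda-1)\mathbb EZ/z\big)\le\exp\big((\lambda+\lambda^2)\mathbb EZ/z\big).$$
Markov's inequality with $\lambda=\beta$ gives the upper tail, and with $\lambda=-\beta$ the lower tail. □
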